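# RIEMANNIAN DISTANCE FUNCTIONS WITHOUT INTERMEDIATE POINTS AND GRADIENTS WITHOUT TRAJECTORIES IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, a unit limiting subgradient of the distance function at an out-of-set point produces a nearest point, and hence a segment of steepest descent. We determine how much smoothness such paths of descent require. Let $X$ be a separable infinite-dimensional Hilbert space, and let $\omega,\sigma$ be concave moduli of continuity. For Riemannian metrics of class $C^{1,\omega}$ on $X$ that are uniformly equivalent to the flat one, unit subgradients always produce shortest paths *if and only if* $\int_0^1dr/\sqrt{r\omega(r)}=\infty$. When the integral converges, as it does for $C^{1,\alpha}$ with $\alpha<1$, there is a conformal metric in which the distance to a half-space is $C^1$ at all out-of-set points, yet none of them has a nearest or even an *intermediate* point. In another such metric no shortest path leaves the origin, so Ekeland's Hopf–Rinow theorem fails at this regularity. Both examples come from a failure of Peano's theorem for *gradients*: if $\int_0^1dr/\sigma(r)<\infty$, there is $f\in C^{1,\sigma}(X)$ such that $\dot x=\nabla f(x)$ has no solution on any interval. We also obtain the exact condition on $\sigma$ for solvability of all sweeping processes driven by Lipschitz moving, uniformly $\sigma$-regular sets.

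*2020 Mathematics Subject Classification*: 49J52, 34G20, 58B20, 49J53.

*Key words and phrases*: Variational analysis, Distance functions, Intermediate points, Gradient flows, Osgood condition, Sweeping process.

## 1. Introduction

This paper concerns the existence of *paths of steepest descent* for distance functions in the absence of compactness. Mordukhovich and Nam [16] studied subgradients of the standard distance function and of its version for moving sets,

$$d(x;\Omega):=\inf_{y\in\Omega}\|x-y\|,\qquad \rho(t,x):=d(x;F(t)),\tag{1.1}$$

at *out-of-set* points. Their estimates carry a subgradient at $\bar x\notin\Omega$ to the *intermediate points* of the segment joining $\bar x$ to a projection. They also showed that in a Hilbert space subgradients create this segment: if the limiting subdifferential $\partial d(\bar x;\Omega)$ contains a unit vector, then $\bar x$ has a projection on the closed set $\Omega$ [16, Theorem 6.1].

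The segment is at once a shortest path to $\Omega$, a gradient curve of the distance function, and a trajectory normal to the enlargements of $\Omega$. Since the hypothesis is of first order, one may ask whether first-order information and completeness suffice to produce curves of these three kinds.

The known existence theorems assume more. Shortest paths may be absent in complete Hilbert manifolds [10], but Ekeland [8] proved that, for *smooth* metrics, each point is joined by a shortest path to a residual set of points. Gradient curves are constructed under convexity-type or compactness assumptions [2, 7]. Normal trajectories of a Lipschitz moving set, which are the solutions of Moreau's sweeping process, exist for closed sets in finite dimensions if Clarke normals are used [4, 6, 19]. In Hilbert spaces they exist for convex and uniformly prox-regular sets [6, 17], and for less regular sets under compactness assumptions [14].

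We find the exact regularity threshold for each of the three problems. Let $X$ be a separable infinite-dimensional Hilbert space, and let $\omega,\sigma$ be concave moduli of continuity.

**(A)** Consider Riemannian metrics of class $C^{1,\omega}$ on $X$, uniformly equivalent to the flat one. Unit limiting subgradients produce shortest paths in all of them if and only if

$$\int_0^1\frac{dr}{\sqrt{r\,\omega(r)}}=\infty.\tag{1.2}$$

If (1.2) fails, there is a conformal metric, arbitrarily close to the flat one, in which the distance to a half-space is $C^1$ outside the half-space but *no out-of-set point has an intermediate point*. In another such metric *no other point is joined to the origin by a shortest path*.

**(B)** Every $f\in C^{1,\sigma}(X)$ has at least one gradient curve if and only if

$$\int_0^1\frac{dr}{\sigma(r)}=\infty.\tag{1.3}$$

**(C)** Condition (1.3) is also necessary and sufficient for solvability of all sweeping processes driven by Lipschitz moving, uniformly $\sigma$-regular sets. When it fails, a fixed $C^{1,\sigma}$ epigraph translated with constant velocity gives a counterexample.

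For example, if $\omega(r)=\sigma(r)=r\log^p(1/r)$ near zero with $p\ge0$, then (1.2) means $p\le2$ and (1.3) means $p\le1$. The counterexamples can therefore be taken in all the classes $C^{1,\alpha}$, $\alpha<1$, at once.

The sufficiency statements adapt classical arguments of Osgood, Ekeland, and Moreau. The main contribution is the counterexamples, whose closest predecessors concern general vector fields. Peano's theorem fails in Hilbert space [20] and in every infinite-dimensional Banach space [9]. In a class of spaces containing $\ell_2$, Shkarin [18] constructed time-dependent fields with any modulus violating (1.3) and with no solutions at all. Hájek and Johanis [11] obtained continuous autonomous fields without solutions. In finite dimensions, the corresponding defect of metrics below $C^{1,1}$ is nonuniqueness of geodesics [12].

From the work on Peano's theorem we borrow the plan of acting on the tails of a vector and of assigning independent blocks of variables to different time intervals. To our knowledge the earlier constructions do not give gradients, and there is a real obstacle: the smooth variational principle prevents the gradient of a bounded smooth function from contracting all small tails at a uniform rate (Remark 3.3). We show that a sum of *Lie brackets* of gradients, corrected by a radial term, can do so. The gradient structure is also what yields the extra derivative of the metric in (A).

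Section 2 fixes terminology and records two elementary lemmas. Section 3 constructs a gradient flow that contracts tails. Sections 4, 5, and 6 prove (B), (A), and (C), respectively.

Throughout, $X$ is a real separable infinite-dimensional Hilbert space, identified with its dual. Curves are absolutely continuous, intervals are nondegenerate, and $r_+:=\max\{r,0\}$. The letter $C$ denotes constants that may change from line to line.

## 2. Preliminaries

We refer to [15] for generalized differentiation. The *Fréchet subdifferential* $\widehat\partial f(x)$ of a continuous function $f\colon X\to\mathbb R$ consists of all $x^*$ such that

$$f(x+y)\ge f(x)+\langle x^*,y\rangle+o(\|y\|).$$

It is nonempty on a dense set [5]. The *limiting subdifferential* $\partial f(\bar x)$ consists of the weak limits of sequences $x_k^*\in\widehat\partial f(x_k)$ with $x_k\to\bar x$. Likewise, $v\in\widehat N(x;\Omega)$ means that $x\in\Omega$ and $\langle v,y-x\rangle\le o(\|y-x\|)$ for $y\in\Omega$. The *limiting normal cone* $N(\bar x;\Omega)$ consists of the weak limits of such vectors as $x\to\bar x$.

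A *modulus* is a continuous, nondecreasing, concave function $\omega\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at zero. It satisfies

$$\omega(\delta)\min\{1,r/\delta\}\le\omega(r)\quad\text{for all } r,\delta>0,\tag{2.1}$$

and $\sqrt{r\omega(r)}$ is again a modulus. A Fréchet differentiable mapping $g$ is *of class* $C^{1,\omega}$ if

$$\|Dg(x)-Dg(y)\|\le K\omega(\|x-y\|)\quad\text{for some } K \text{ and all } x,y.$$

Let $\|g\|_\omega$ be the sum of $\sup\|g\|$, $\sup\|Dg\|$, and the least such $K$. The mappings with $\|g\|_\omega<\infty$ form a Banach space, and (2.1) gives $\|gh\|_\omega\le C\|g\|_\omega\|h\|_\omega$. We write $C_b^\infty$ for the smooth mappings that are bounded together with each of their derivatives.

By a *metric* we mean a continuous mapping $G$ from $X$ into the self-adjoint operators on $X$ such that $c\,\mathrm{Id}\le G(x)\le c^{-1}\mathrm{Id}$ for some $c>0$ and all $x$. It is *conformal* if $G=g\,\mathrm{Id}$ for a scalar function $g$. If $G$ is of class $C^{1,\omega}$, then $DG$ is bounded, by Taylor's formula on unit segments. The length of a curve is

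$$\ell_G(\gamma):=\int\langle G(\gamma)\dot\gamma,\dot\gamma\rangle^{1/2}.$$

It defines a complete distance $d_G(x,y)$ and, for a nonempty closed set $\Omega$, the distance function $d_G(x;\Omega)$. A *shortest path* from $x$ to $\Omega$ is a curve from $x$ to a point of $\Omega$ of length $d_G(x;\Omega)$. A subgradient $x^*$ at $x$ is *unit* if $\langle G(x)^{-1}x^*,x^*\rangle=1$.

We call $y\ne x$ an *intermediate point* for $x\notin\Omega$ if

$$d_G(x;\Omega)=d_G(x,y)+d_G(y;\Omega).$$

For $G=\mathrm{Id}$ the points used in [16] have this property. In general, so does every nearest point to $x$ in an *enlargement* $\Omega_r:=\{y\mid d_G(y;\Omega)\le r\}$ with $0\le r<d_G(x;\Omega)$.

The first lemma is classical.

**Lemma 2.1.** (Osgood's inequality). *Let $\psi\colon[0,\infty)\to[0,\infty)$ be continuous, nondecreasing, and positive on $(0,\infty)$, with $\int_0^1dr/\psi(r)=\infty$. Let $k\ge0$ be integrable on $[0,T]$. If $\varepsilon>0$ and a continuous function $U\ge0$ satisfies*

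$$U(t)\le\varepsilon+\int_0^tk\,\psi(U)\quad\text{on }[0,T],$$

*then $\sup U$ is bounded by a quantity that depends only on $\varepsilon,k,\psi$ and tends to zero with $\varepsilon$.*

*Proof.* The right-hand side $R$ satisfies $R'\le k\psi(R)$. Hence $\int_\varepsilon^{R(t)}dr/\psi(r)\le\int_0^Tk$. ■

**Lemma 2.2.** (Sums with disjoint supports). *Let $g_j$ be $C^2$ mappings from a Hilbert space to a Banach space with pairwise disjoint supports. Suppose that $0<\delta_j\le1$, $\delta_j\to0$, and*

$$\sup\|D^ig_j\|\le\kappa\,\omega(\delta_j)\,\delta_j^{1-i},\qquad i=0,1,2.$$

*Then $\|\sum_jg_j\|_\omega\le(4+2\omega(1))\kappa$.*

*Proof.* Since the supports are disjoint, $\sum g_j$ and $\sum Dg_j$ converge uniformly and are bounded by $\kappa\omega(1)$. With $r=\|x-y\|$, (2.1) gives

$$\|Dg_j(x)-Dg_j(y)\|\le\kappa\,\omega(\delta_j)\min\{2,r/\delta_j\}\le2\kappa\,\omega(r).$$

The left-hand side is nonzero for at most two indices. ■

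## 3. Contraction of Tails by Gradient Flows

Let $m$ be a positive integer, to be chosen in Proposition 3.2. On $\mathbb R^{2^m}$ consider the standard Clifford matrices

$$A_l:=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(l-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\begin{pmatrix}1&0\\0&1\end{pmatrix}^{\otimes(m-l)},\qquad l=1,\dots,m.$$

They are symmetric, they anticommute, and $A_l^2=\mathrm{Id}$. Thus $\sum c_lA_l$ is an isometry for every unit vector $c\in\mathbb R^m$. For $q_l(v):=\langle A_lv,v\rangle$ and $q:=(q_1,\dots,q_m)$ we obtain

$$\sum_{l=1}^m|A_lv|^2=m|v|^2,\qquad |q(v)|\le|v|^2,\tag{3.1}$$

with Euclidean norms. The construction exploits the fact that only the first quantity grows with $m$.

Put $H:=L^2(0,\infty;\mathbb R^{2^m})$. For $z\in H$ and $u\ge0$ define the *tail* $Q_uz:=z\mathbf 1_{(u,\infty)}$, and let $s_z(u):=\|Q_uz\|^2$. The function $s_z$ decreases to zero and $s_z'=-|z|^2$. Hence, for bounded Borel $\phi$,

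$$\int_0^\infty\phi(s_z(u))\,|z(u)|^2\,du=\int_0^{\|z\|^2}\phi(s)\,ds.\tag{3.2}$$

For a smooth function $a$ with compact support in $(4,5)$, set

$$\Phi_{a,l}(z):=\frac12\int_0^\infty a(s_z(u))\,q_l(z(u))\,du.$$

**Lemma 3.1.** (Properties of the potentials). *Let $a,b$ be smooth with compact support in $(4,5)$. The following hold:*

(i) *$\Phi_{a,l}\in C_b^\infty(H)$, and $\langle\nabla\Phi_{a,l}(z),z\rangle$ is bounded on $H$.*

(ii) *If $\|Q_uz\|<2$, then $Q_u\nabla\Phi_{a,l}(z)=2\Phi_{a',l}(z)\,Q_uz$.*

(iii) *There is a constant $C(a,b)$, independent of $m$ and $z$, such that*

$$\Big|\sum_{l=1}^m\langle\nabla\Phi_{a,l}(z),\nabla\Phi_{b,l}(z)\rangle-m\int_0^{\|z\|^2}ab\,ds\Big|\le C(a,b).$$

*Proof.* The mappings $z\mapsto s_z\in L^\infty$ and $z\mapsto q_l(z(\cdot))\in L^1$ are continuous and quadratic, and composition with $a$ is smooth on $L^\infty$. So $\Phi_{a,l}$ is smooth.

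Each term of $D^k\Phi_{a,l}(z)$ contains a factor $a^{(i)}(s_z(u))$ and is therefore an integral over the half-line $\{s_z\le5\}$. For $u$ in this half-line, the first two derivatives of $s_z(u)$ in $z$ are bounded by $2\sqrt5$ and $2$. The $L^1$ norms over it of $q_l(z(\cdot))$ and of its first two derivatives in unit directions are at most $5$, $2\sqrt5$, and $2$. Thus $\Phi_{a,l}\in C_b^\infty$.

Differentiating and using Fubini's theorem, we get

$$\nabla\Phi_{a,l}(z)(u)=a(s_z(u))A_lz(u)+B_{a,l}(u)z(u),\qquad B_{a,l}(u):=\int_0^ua'(s_z(v))\,q_l(z(v))\,dv.$$

Both terms vanish where $s_z(u)\ge5$. Hence $|\langle\nabla\Phi_{a,l}(z),z\rangle|\le\sqrt5\,\|\nabla\Phi_{a,l}(z)\|$, which completes (i). Where $s_z(u)<4$, the first term vanishes and $B_{a,l}(u)=2\Phi_{a',l}(z)$. This is (ii).

By (3.1) and (3.2), the vector $B_a:=(B_{a,l})_{l\le m}$ satisfies $|B_a(u)|\le\|a'\|_{L^1}$. The sum in (iii) equals

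$$\int_{\{s_z<5\}}\Big[m\,a(s_z)b(s_z)|z|^2+a(s_z)\,q(z)\cdot B_b+b(s_z)\,q(z)\cdot B_a+(B_a\cdot B_b)|z|^2\Big]du.$$

By (3.2), the first term contributes $m\int_0^{\|z\|^2}ab\,ds$. By (3.1), the other terms are bounded by $|z|^2$ times a constant depending only on $a,b$. Finally, $\int_{\{s_z<5\}}|z|^2\le5$. ■

For vector fields $Y,Z$ we write $[Y,Z]:=DZ\,Y-DY\,Z$, and $e^{tY}$ denotes the flow of $Y$.

**Proposition 3.2.** (Brackets of gradients that contract all small tails). *There are $m$, functions $a,b$ as in Lemma 3.1, and $\Phi_0\in C_b^\infty(H)$ with boundedly supported gradient such that the field*

$$W:=\nabla\Phi_0+\sum_{l=1}^m[\nabla\Phi_{a,l},\nabla\Phi_{b,l}]$$

*satisfies, for some smooth function $\beta\le-1$ on $H$,*

$$Q_uW(z)=\beta(z)\,Q_uz\quad\text{whenever }\|Q_uz\|<2.\tag{3.3}$$

*Proof.* Suppose that $Q_uY=\beta_YQ_uz$ and $Q_uZ=\beta_ZQ_uz$ on the open set $\{\|Q_uz\|<2\}$, with smooth scalar functions $\beta_Y,\beta_Z$. Differentiation gives

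$$Q_u[Y,Z]=\big(\langle\nabla\beta_Z,Y\rangle-\langle\nabla\beta_Y,Z\rangle\big)Q_uz$$

on this set, because the two terms $\beta_Y\beta_ZQ_uz$ cancel. By Lemma 3.1(ii), the sum of brackets in $W$ therefore acts on these tails as multiplication by

$$\beta_1:=2\sum_{l=1}^m\big(\langle\nabla\Phi_{b',l},\nabla\Phi_{a,l}\rangle-\langle\nabla\Phi_{a',l},\nabla\Phi_{b,l}\rangle\big).$$

Take $a$ with $\int a^2=1$, and let $b(s):=-sa(s)$. Then $ab'-a'b=-a^2$, and Lemma 3.1(iii) yields

$$\beta_1(z)\le-2m\int_0^{\|z\|^2}a^2\,ds+C_0$$

with $C_0\ge0$ independent of $m$. Choose $m$ so that $2m\ge C_0+1$. Then $\beta_1\le-1$ for $\|z\|^2\ge5$, and $\beta_1\le C_0$ everywhere.

Let $\Phi_0(z):=\frac12\phi(\|z\|^2)$, where $\phi$ is smooth, nonincreasing, and eventually constant, with $\phi'=-C_0-1$ on $[0,5]$. Then (3.3) holds with $\beta:=\beta_1+\phi'(\|z\|^2)\le-1$. ■

From now on $m$ and $H$ are fixed.

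**Remark 3.3.** (Why brackets are used). No field satisfying (3.3) with smooth $\beta\le-1$ is the gradient of a bounded $C^2$ function $\Phi$. Otherwise, at every $z$ we would have $D^2\Phi(z)(h,h)\le-1/2$ for unit vectors $h$ supported far enough to the right. But the Borwein–Preiss principle [5] provides a point where $D^2\Phi\ge-\frac14\mathrm{Id}$.

The flow of $W$ can nevertheless be approximated by a *time-dependent* gradient flow. We use the commutator approximation familiar from geometric control [1].

**Theorem 3.4.** (Stable contraction of tails by a gradient flow). *There are constants $C_1\ge1$ and $\eta_0\in(0,1/2)$ and a function $\Psi\in C_b^\infty(\mathbb R\times H)$, vanishing for $t$ outside a compact subset of $(0,1)$, with the following properties:*

(i) *$\|\nabla_z\Psi(t,z)\|\le C_1$ and $|\langle\nabla_z\Psi(t,z),z\rangle|\le C_1$.*

(ii) *If a curve $\xi\colon[0,1]\to H$ satisfies $\int_0^1\|\dot\xi-\nabla_z\Psi(t,\xi)\|\,dt\le\eta_0$, then for every $u\ge0$*

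$$\|Q_u\xi(0)\|\le1\ \Longrightarrow\ \|Q_u\xi(1)\|\le1/2.$$

*Proof.* By (3.3), $\|Q_uz\|\le1$ implies $\|Q_ue^W(z)\|\le e^{-1}<2/5$.

For every field $Y\in C_b^\infty$ we have $e^{hY}=\mathrm{Id}+hY+\frac{h^2}2DY\,Y+O(h^3)$, uniformly on $H$. Consequently, for two such fields,

$$e^{-hZ}\circ e^{-hY}\circ e^{hZ}\circ e^{hY}=\mathrm{Id}+h^2[Y,Z]+O(h^3).$$

Let $S_h$ be the composition of $e^{h^2\nabla\Phi_0}$ with these commutators for the $m$ pairs $(\nabla\Phi_{a,l},\nabla\Phi_{b,l})$. Then $S_h=e^{h^2W}+O(h^3)$ uniformly. The mapping $e^{h^2W}$ has Lipschitz constant $1+O(h^2)$. Summing the errors for $h=n^{-1/2}$, we obtain

$$\sup_z\|S_h^n(z)-e^W(z)\|=O(h).$$

Fix $n$ so that this supremum is at most $1/20$, and put $S:=S_h^n$.

By construction $S=e^{\nabla\Theta_k}\circ\dots\circ e^{\nabla\Theta_1}$, where each $\Theta_i$ is a multiple of one of $\Phi_0,\Phi_{a,l},\Phi_{b,l}$. Choose smooth functions $\chi_i\ge0$ of integral one with consecutive disjoint compact supports in $(0,1)$. Define

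$$\Psi(t,z):=\sum_{i=1}^k\chi_i(t)\Theta_i(z).$$

Then $S$ is the time-one map of $\dot\xi=\nabla_z\Psi(t,\xi)$, and (i) follows from Lemma 3.1(i) and the choice of $\Phi_0$.

For a curve as in (ii), Gronwall's inequality gives $\|\xi(1)-S(\xi(0))\|\le C\eta_0$. It remains to choose $\eta_0$ with $C\eta_0\le1/20$. ■

## 4. Smooth Functions without Gradient Curves

We now repeat Theorem 3.4 at all small dyadic scales. If (1.3) fails, this takes finite time and forces a whole tail of every trajectory to vanish. A shifted copy, run backward in time, imposes an incompatible requirement. Put $\eta:=\eta_0/(2C_1)$.

**Proposition 4.1.** (Barriers). *Let the modulus $\sigma$ violate (1.3), let $\Delta=[t^-,t^+]$, and let $\kappa\in(0,1)$. There are a function $P\colon\mathbb R\times H\to\mathbb R$, vanishing for $t\notin\Delta$, and an integrable function $\nu\ge0$ on $\Delta$ such that:*

(i) *$\|P\|_\sigma\le\kappa$, and on $\Delta\times H$*

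$$\|\nabla_zP(t,z)\|\le\nu(t),\qquad|\langle\nabla_zP(t,z),z\rangle|\le\kappa\nu(t).$$

(ii) *For any $z^-,z^+\in H$ there is $\varepsilon>0$ such that every curve $\xi\colon\Delta\to H$ satisfies*

$$\|\xi(t^-)-z^-\|+\|\xi(t^+)-z^+\|+\int_\Delta\big(\|\dot\xi-\nabla_zP(t,\xi)\|-\eta\nu\big)_+dt\ge\varepsilon.\tag{4.1}$$

(iii) *If $\sigma(r)=\sqrt{r\omega(r)}$ for a modulus $\omega$, then each of $P$, $\partial_tP$, $\|\nabla_zP\|^2$, and the operator-valued mapping $\nabla_zP\otimes\nabla_zP$ has $\|\cdot\|_\omega$-norm at most $\kappa$.*

*Proof.* We may assume that the midpoint of $\Delta$ is zero. For a large constant $M$, put

$$\delta_j:=2^{-j},\qquad\tau_j:=\frac{M\delta_j}{\sigma(\delta_j)},\qquad T_j:=\sum_{i\ge j}\tau_i\le2M\int_0^{\delta_j}\frac{dr}{\sigma(r)}.$$

Given $M$, choose $J$ with $T_J<\min\{1,t^+\}$, $\sigma(\delta_J)\le M$, and $\delta_J\le\kappa/2$. Then $\delta_j\le\tau_j\le1$ for $j\ge J$. Fix $\zeta\in H$ with $\|\zeta\|\le\kappa/2$ and $Q_u\zeta\ne0$ for all $u$. Define

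$$R(t,z):=\sum_{j\ge J}\frac{\delta_j^2}{\tau_j}\,\Psi\Big(\frac{t+T_j}{\tau_j},\frac z{\delta_j}\Big),\qquad P(t,z):=R(t,z)-R(-t,z-\zeta).$$

Let $\nu(t):=C_1\delta_j/\tau_j$ when $T_{j+1}<|t|\le T_j$ with $j\ge J$, and let $\nu(t):=0$ otherwise.

The summands of $P$ have disjoint supports. Since $\delta_j\le\tau_j$, the $i$th derivative of a summand with index $j$ is bounded, for $i\le2$, by

$$C\tau_j^{-1}\delta_j^{2-i}=CM^{-1}\sigma(\delta_j)\delta_j^{1-i}.$$

Lemma 2.2 gives $\|P\|_\sigma\le C/M$, with $C$ independent of $M$ and $J$. Theorem 3.4(i) gives $\|\nabla_zP\|\le\nu$ and $|\langle\nabla_zP,z\rangle|\le(\delta_J+\|\zeta\|)\nu$. Thus (i) holds for large $M$.

Each mapping in (iii) is likewise a sum, with disjoint supports, of rescaled copies of fixed $C_b^\infty$ mappings. Their amplitudes are at most

$$\delta_j^2/\tau_j^2=M^{-2}\omega(\delta_j)\delta_j.$$

Lemma 2.2 bounds the $\|\cdot\|_\omega$-norms by $C/M^2$, so (iii) also holds for large $M$.

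To prove (ii), choose $u$ such that

$$\|Q_uz^-\|\le\delta_J/2,\qquad\|Q_u(z^+-\zeta)\|\le\delta_J/2.$$

Next choose $k>J$ with $(4+8C_1)\delta_k<\|Q_u\zeta\|$, and put $\varepsilon:=\eta_0\delta_k/2$. Suppose that a curve $\xi$ violates (4.1).

Since $P$ and $\nu$ vanish for $t<-T_J$, we have $\|Q_u\xi(-T_J)\|\le\delta_J/2+\varepsilon\le\delta_J$. For $J\le j<k$, the rescaled curve $\xi_j(s):=\xi(-T_j+\tau_js)/\delta_j$ satisfies

$$\int_0^1\|\dot\xi_j-\nabla_z\Psi(s,\xi_j)\|\,ds\le\frac{\varepsilon+\eta C_1\delta_j}{\delta_j}\le\eta_0.$$

Induction using Theorem 3.4(ii) gives $\|Q_u\xi(-T_k)\|\le\delta_k$. On $[-T_k,0]$ the curve moves by at most

$$\varepsilon+2\int_{-T_k}^0\nu\le(1+4C_1)\delta_k.$$

Therefore $\|Q_u\xi(0)\|\le(2+4C_1)\delta_k$.

The same argument applies to the curve $t\mapsto\xi(-t)-\zeta$ on $[t^-,0]$ and gives $\|Q_u(\xi(0)-\zeta)\|\le(2+4C_1)\delta_k$. Hence $\|Q_u\zeta\|\le(4+8C_1)\delta_k$, contrary to the choice of $k$. ■

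The next theorem excludes exact gradient curves and also arbitrarily accurate ones with fixed endpoints. The stronger property will be needed to exclude nearest points.

**Theorem 4.2.** (Absence of exact and approximate gradient curves). *Let the modulus $\sigma$ violate (1.3), let $e\in X$ be a unit vector, and let $\varepsilon\in(0,1/2)$. There is $f\colon X\to\mathbb R$ such that:*

(i) *$\|f-\langle e,\cdot\rangle\|_\sigma\le\varepsilon$ and $\{f\le0\}=\{\langle e,\cdot\rangle\le0\}$.*

(ii) *For $x\ne y$ there is no sequence of curves $\gamma_k\colon[0,S_k]\to X$ from $x$ to $y$ with $\sup_kS_k<\infty$ and*

$$\int_0^{S_k}\|\dot\gamma_k-\nabla f(\gamma_k)\|\,ds\to0.$$

(iii) *Neither $\dot x=\nabla f(x)$ nor $\dot x=-\nabla f(x)$ has a solution on any interval.*

(iv) *If $\sigma(r)=\sqrt{r\omega(r)}$ for a modulus $\omega$, then $g:=\|\nabla f\|^2$ satisfies $\|g-1\|_\omega\le\varepsilon$.*

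*Proof.* Identify $X$ with the Hilbert sum $\mathbb R\oplus H\oplus H\oplus\cdots$, so that $x=(t,z_1,z_2,\dots)$ with $t=\langle e,x\rangle$. Enumerate as $\Delta_n$ the compact intervals with rational endpoints that do not contain zero. Let $P_n$ be the barrier for $\Delta_n$ and $\kappa_n$, where $\sum\kappa_n\le\min\{\varepsilon,\eta/2\}$. Put

$$f(x):=t+\sum_nP_n(t,z_n).$$

The estimate in (i) is immediate. The equality of sets holds because $f=0$ when $t=0$ and $\partial_tf\ge1/2$. Furthermore,

$$g=\Big(1+\sum_n\partial_tP_n\Big)^2+\sum_n\|\nabla_zP_n\|^2.$$

So (iv) follows from Proposition 4.1(iii) if $\sum\kappa_n$ is small enough.

Suppose that curves as in (ii) exist, and denote their error integrals by $\varepsilon_k$. The function

$$\theta_k(s):=\langle e,x\rangle+\int_0^s\partial_tf(\gamma_k)$$

is of class $C^1$, has derivative at least $1/2$, and differs from $\langle e,\gamma_k(s)\rangle$ by at most $\varepsilon_k$. We have

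$$\|y-x\|\le2S_k+\varepsilon_k,\qquad\langle e,y-x\rangle\ge S_k/2-\varepsilon_k.$$

Hence $\langle e,y\rangle>\langle e,x\rangle$. Choose $n$ so that $\Delta_n$ lies strictly between these two numbers. For large $k$, it lies in the range of $\theta_k$.

Let $\xi_k(t)$ be the $z_n$-component of $\gamma_k(\theta_k^{-1}(t))$. On the range of $\theta_k$,

$$\dot\xi_k=\lambda_k(t)\,\nabla_zP_n(t,\xi_k)+r_k(t),$$

where $\lambda_k:=(\theta_k^{-1})'$ satisfies $|\lambda_k-1|\le\eta$ and

$$\int\|r_k\|\,dt\le\varepsilon_k+S_k\,\sigma(\varepsilon_k)\to0.$$

Since $P_n$ vanishes for $t\notin\Delta_n$, the values of $\xi_k$ at the endpoints of $\Delta_n$ converge to the $z_n$-components of $x$ and $y$. Take these components as $z^-$ and $z^+$. Then the left-hand side of (4.1) tends to zero, a contradiction. This proves (ii).

Along a solution of $\dot x=\nabla f(x)$ the coordinate $t$ strictly increases, so (ii) excludes such a solution. Reversing time completes (iii). ■

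**Corollary 4.3.** (Exact smoothness for the existence of gradient curves). *For a modulus $\sigma$ the following are equivalent:*

(a) *Condition (1.3) holds.*

(b) *For every $f\in C^{1,\sigma}(X)$, the equation $\dot x=-\nabla f(x)$ has a local solution from every initial point.*

(c) *For every $f\in C^{1,\sigma}(X)$, this equation has a solution on some interval.*

*Proof.* Osgood's theorem, which is valid in Banach spaces (see [18]), states that a field with a modulus of continuity satisfying (1.3) has a unique local solution from each point. Thus (a) implies (b). Clearly (b) implies (c), and (c) implies (a) by Theorem 4.2. ■

## 5. Shortest Paths and Intermediate Points for Distance Functions

We start with the positive part of (A), following the variational approach of [8]. Let $G$ be a metric of class $C^{1,\omega}$, let $\Omega$ be nonempty and closed, and abbreviate $d:=d_G(\cdot;\Omega)$. For $\gamma\in H^1(0,1;X)$ define

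$$E(\gamma):=\frac12\int_0^1\langle G(\gamma)\dot\gamma,\dot\gamma\rangle\,dt.$$

The infimum of $E$ over curves from $x$ to $\Omega$ is $d(x)^2/2$. Define $\Gamma(x,v)\in X$ by

$$\langle\Gamma(x,v),h\rangle:=\tfrac12\langle DG(x)[h]\,v,v\rangle.$$

**Lemma 5.1.** (Fréchet subgradients determine the initial momentum). *Let $x^*\in\widehat\partial d(x)$. There are curves $\gamma_k\in H^1(0,1;X)$ from $x$ to $\Omega$ and curves $p_k$ with $\dot p_k=\Gamma(\gamma_k,\dot\gamma_k)$ such that*

$$E(\gamma_k)\to\tfrac12d(x)^2,\qquad\|G(\gamma_k)\dot\gamma_k-p_k\|_{L^2}\to0,\qquad p_k(0)\to-d(x)x^*.\tag{5.1}$$

*Proof.* Apply Ekeland's variational principle to the members of a minimizing sequence, keeping both endpoints of each member fixed. We obtain a minimizing sequence $\gamma_k$ such that

$$|DE(\gamma_k)h|\le\varepsilon_k\|\dot h\|_{L^2}\quad\text{for all } h\in H_0^1,\qquad\varepsilon_k\to0.$$

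Whenever $h(1)=0$, integration by parts gives

$$DE(\gamma_k)h=\int_0^1\langle w_k,\dot h\rangle\,dt,\qquad w_k(t):=G(\gamma_k(t))\dot\gamma_k(t)-\int_0^t\Gamma(\gamma_k,\dot\gamma_k).$$

Hence $w_k$ is within $\varepsilon_k$ of its mean value in $L^2$. Take this mean value as $p_k(0)$. The first two relations in (5.1) follow.

For $h(t)=(1-t)y$ we have $DE(\gamma_k)h=-\langle p_k(0),y\rangle$, and the curve $\gamma_k+h$ joins $x+y$ to $\Omega$. Since $G$ and $DG$ are bounded and uniformly continuous,

$$\tfrac12d(x+y)^2\le E(\gamma_k)-\langle p_k(0),y\rangle+o(\|y\|)$$

uniformly in $k$. On the other hand, $d(x)x^*\in\widehat\partial(d^2/2)(x)$. Therefore

$$\langle d(x)x^*+p_k(0),y\rangle\le E(\gamma_k)-\tfrac12d(x)^2+o(\|y\|).$$

Take the supremum over $\|y\|=r$ and divide by $r$. Letting $k\to\infty$ and then $r\downarrow0$ gives the last relation in (5.1). ■

For $G=\mathrm{Id}$ the next result contains the projection theorem of [16] quoted in the Introduction.

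**Theorem 5.2.** (Shortest paths via subgradients). *Assume (1.2). Let $G$ be a metric of class $C^{1,\omega}$, let $\Omega$ be nonempty and closed, and let $\bar x\notin\Omega$. Suppose that $d_G(\cdot;\Omega)$ has a Fréchet subgradient or a unit limiting subgradient at $\bar x$. Then there is a shortest path from $\bar x$ to $\Omega$. In particular, such paths exist from a dense subset of $X\setminus\Omega$.*

*Proof.* Denote the subgradient by $x^*$. There are $x_k\to\bar x$ and $x_k^*\in\widehat\partial d(x_k)$ with $x_k^*\to x^*$ in norm. In the Fréchet case we take constant sequences. In the limiting case, the inequality

$$d(x+y)\le d(x)+\langle G(x)y,y\rangle^{1/2}+o(\|y\|)$$

gives $\langle G(x_k)^{-1}x_k^*,x_k^*\rangle\le1$. Weak convergence to a unit subgradient is then norm convergence.

By Lemma 5.1 and a diagonal choice, there are $\gamma_k,p_k$ satisfying (5.1) with $x=\bar x$, where now $\gamma_k(0)\to\bar x$ and $\gamma_k(1)\in\Omega$. Since $\|\Gamma(x,v)\|\le C\|v\|^2$, the curves $p_k$ are uniformly bounded. Up to errors tending to zero in $L^1$,

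$$\dot\gamma_k=G(\gamma_k)^{-1}p_k,\qquad\dot p_k=\Gamma\big(\gamma_k,G(\gamma_k)^{-1}p_k\big).$$

For bounded momenta, the first right-hand side is Lipschitz in both variables. The second is Lipschitz in the momentum and, by (2.1), has modulus $C\omega$ in the position. Thus $u:=\|\gamma_k-\gamma_l\|$ and $v:=\|p_k-p_l\|$ satisfy

$$u(t)\le\varepsilon_{kl}+C\int_0^t(u+v),\qquad v(t)\le\varepsilon_{kl}+C\int_0^t(\omega(u)+v),$$

where $0<\varepsilon_{kl}\to0$ as $k,l\to\infty$. Applying Gronwall's inequality to each, we find a constant $K$ such that

$$u(t)\le R(t):=K\varepsilon_{kl}+K\int_0^t\!\int_0^s\omega(u(s'))\,ds'\,ds.$$

Here $R'\ge0$, $R'(0)=0$, and $R''\le K\omega(R)$. Multiplying the last inequality by $R'$ and integrating gives

$$R'\le\sqrt{2K}\,\sqrt{R\,\omega(R)}.$$

By (1.2) and Lemma 2.1, $u\to0$ uniformly, and then $v\to0$ uniformly as well.

It follows from (5.1) that $\gamma_k$ converges in $H^1$ to a curve $\gamma$ from $\bar x$ to $\Omega$, and $\ell_G(\gamma)\le\sqrt{2E(\gamma)}=d(\bar x)$. The final assertion follows from the dense Fréchet subdifferentiability of $d$. ■

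When (1.2) fails, even continuous differentiability at all out-of-set points does not produce a single intermediate point.

**Theorem 5.3.** (A smooth distance function without intermediate points). *Let the modulus $\omega$ violate (1.2), let $\varepsilon\in(0,1/2)$, and let $\Omega=\{\langle e,\cdot\rangle\le0\}$ with $\|e\|=1$. There is a conformal metric $G=g\,\mathrm{Id}$ with $\|g-1\|_\omega\le\varepsilon$ such that:*

(i) *$d_G(\cdot;\Omega)$ is of class $C^1$ on $X\setminus\Omega$, and its derivative is a unit subgradient at every point there.*

(ii) *No $x\notin\Omega$ has an intermediate point. In particular, for every $r\ge0$, no point outside $\Omega_r$ has a $d_G$-nearest point in $\Omega_r$.*

*Proof.* Take $f$ and $g=\|\nabla f\|^2$ from Theorem 4.2 with $\sigma(r)=\sqrt{r\omega(r)}$. A nonconstant curve from $x$ to $y$ can be reparametrized so that $\|\dot\gamma\|=\|\nabla f(\gamma)\|$ almost everywhere. Its duration is then at most $4\ell_G(\gamma)$, and

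$$\ell_G(\gamma)-\big(f(y)-f(x)\big)=\frac12\int\|\dot\gamma-\nabla f(\gamma)\|^2\,ds.\tag{5.2}$$

Thus $d_G(x,y)\ge f(y)-f(x)$. If equality held for some $x\ne y$, a minimizing sequence of curves would contradict Theorem 4.2(ii). Hence

$$|f(x)-f(y)|<d_G(x,y)\quad\text{whenever }x\ne y.\tag{5.3}$$

Now let $f(x)>0$. Build a polygon starting at $x$ by moving from each vertex $x'$ a distance $h$ in the direction $-\nabla f(x')$. Along this edge, $f$ decreases at a rate at least $\|\nabla f(x')\|-\sigma(h)$. The $G$-length grows at a rate at most $\|\nabla f(x')\|+\sigma(h)$. Since $\|\nabla f\|\ge1/2$, for small $h$ the polygon reaches $\{f=0\}$ after finitely many steps, and its length up to that point is at most $(1+o(1))f(x)$ as $h\downarrow0$.

Together with (5.3), this gives $d_G(\cdot;\Omega)=f_+$ and proves (i). For $x\notin\Omega$ and $y\ne x$ we now have

$$d_G(x;\Omega)-d_G(y;\Omega)\le f(x)-f(y)<d_G(x,y),$$

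which is (ii). ■

Placing the barriers on concentric spheres gives a counterexample with a one-point target.

**Theorem 5.4.** (Failure of Ekeland's Hopf–Rinow theorem). *Let the modulus $\omega$ violate (1.2), and let $\varepsilon\in(0,1/2)$. There is a conformal metric $G=g\,\mathrm{Id}$ with $\|g-1\|_\omega\le\varepsilon$ in which no $x\ne0$ is joined to the origin by a shortest path.*

*Proof.* Identify $X$ with $H$. Let $P_n,\nu_n$ be given by Proposition 4.1 for $\sigma(r)=\sqrt{r\omega(r)}$, the interval $\Delta_n=[-2n-1,-2n]$, and a number $\kappa_n\le\eta/4$. Put $P:=\sum_nP_n$. For $x\ne0$ write $t=\log\|x\|$ and $\theta=x/\|x\|$, and define

$$f(x):=\|x\|\big(1+P(t,\theta)\big),\qquad f(0):=0.$$

Away from the origin,

$$\nabla f=(1+P+\partial_tP)\,\theta+\big(\nabla_zP-\langle\nabla_zP,\theta\rangle\theta\big).$$

Set $g(0):=1$ and, elsewhere,

$$g:=\|\nabla f\|^2=(1+P+\partial_tP)^2+\|\nabla_zP\|^2-\langle\nabla_zP,\theta\rangle^2.$$

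Then $g-1=\sum g_n$, where $g_n$ is supported in the annulus $\{t\in\Delta_n\}$. The mapping $x\mapsto(t,\theta)$ has bounded derivatives on a uniform neighborhood of this annulus. So Proposition 4.1(iii) gives $\|g_n\|_\omega\le C(n)\kappa_n$, with $C(n)$ independent of $\kappa_n$. Choose the $\kappa_n$ so that $\sum C(n)\kappa_n\le\varepsilon$.

The function $f$ is Lipschitz and comparable to $\|x\|$, and $\nabla f$ is uniformly continuous outside each ball centered at zero. Integrating along curves gives $f(x)\le d_G(0,x)$. Conversely, for small $r>0$, the polygons of the preceding proof join $x$ to $\{f=r\}$ with length arbitrarily close to $f(x)-r$. A segment of length $O(r)$ then leads to the origin. Thus $f=d_G(0,\cdot)$.

Suppose that a shortest path from the origin to some $x\ne0$ exists. Parametrized as in (5.2), it never returns to the origin and solves $\dot\gamma=\nabla f(\gamma)$. Along it $t$ is strictly increasing and runs through $\Delta_n$ for all large $n$. On such an interval,

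$$\frac{d\theta}{dt}=\lambda\big(\nabla_zP_n-\langle\nabla_zP_n,\theta\rangle\theta\big),\qquad\lambda:=(1+P_n+\partial_tP_n)^{-1}.$$

Proposition 4.1(i) gives

$$\Big\|\frac{d\theta}{dt}-\nabla_zP_n(t,\theta)\Big\|\le\big(|\lambda-1|+\lambda\kappa_n\big)\nu_n\le4\kappa_n\nu_n\le\eta\nu_n.$$

This contradicts (4.1), with $z^\pm$ equal to the values of $\theta$ at the endpoints of $\Delta_n$. ■

Theorem 5.4 concerns one base point; it makes no assertion about other pairs of points. Theorems 5.2–5.4 together give statement (A) in the following form.

**Corollary 5.5.** (Exact smoothness of the metric). *For a modulus $\omega$, each of the following is equivalent to (1.2):*

(a) *For every metric of class $C^{1,\omega}$ and every nonempty closed set, each out-of-set point with a unit limiting subgradient of the distance function is joined to the set by a shortest path.*

(b) *For every metric of class $C^{1,\omega}$ and every nonempty closed set $\Omega\ne X$, some out-of-set point has an intermediate point.*

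(c) *For every metric of class $C^{1,\omega}$, the origin is joined to some other point by a shortest path.*

## 6. Applications to Moving Sets

We return to the flat metric and to the function $\rho$ in (1.1). A solution of the *sweeping process* is a curve with $x(t)\in F(t)$ for all $t$ and

$$-\dot x(t)\in N(x(t);F(t))\quad\text{for almost all }t.\tag{6.1}$$

Call a closed set $\Omega$ *$\sigma$-regular with constant $K>0$* if

$$\langle v,y-x\rangle\le\|v\|\,\varphi(\|y-x\|),\qquad\varphi(r):=Kr\sigma(r),\tag{6.2}$$

for all $x,y\in\Omega$ and $v\in\widehat N(x;\Omega)$. This is a quantitative form of subsmoothness [3, 13]. For $\sigma(r)=r$ it is uniform prox-regularity. Passing to weak limits in (6.2) shows that $N=\widehat N$ for such sets.

**Theorem 6.1.** (Exact regularity for the sweeping process). *Let $\sigma$ be a modulus.*

(i) *Assume (1.3). Let $F\colon[0,T]\rightrightarrows X$ have nonempty closed values that are $\sigma$-regular with a common constant. Suppose that $|\rho(t,x)-\rho(s,x)|\le L|t-s|$ for all $t,s,x$. Then (6.1) has exactly one solution on $[0,T]$ from each $x_0\in F(0)$.*

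(ii) *Assume that (1.3) fails. There are a $\sigma$-regular set $\Omega$, which is the epigraph of a Lipschitz function of class $C^{1,\sigma}$, and a unit vector $e_0$ with the following property. For $F(t)=\Omega+te_0$, the inclusion (6.1) has no solution on any interval $[t_0,t_1]$ that starts on the boundary of $F(t_0)$. In particular, it has no solution on $[0,\infty)$.*

*Proof.* To prove (i), we use Moreau's catching-up scheme with perturbed projections. Divide $[0,T]$ by points $t_i$ into equal steps of length $h\le1$. Given $x_i\in F(t_i)$, choose $x_i'$ within $h^2$ of $x_i$ that has a nearest point $x_{i+1}$ in $F(t_{i+1})$. This is possible by Theorem 5.2 for $G=\mathrm{Id}$. Then

$$v_i:=(x_i'-x_{i+1})/h\in\widehat N(x_{i+1};F(t_{i+1})),\qquad\|v_i\|\le L+h.$$

The interpolating polygon $x^h$ satisfies $\|\dot x^h+v_i\|\le h$ on $(t_i,t_{i+1})$. Hence the polygons are uniformly Lipschitz, and $\rho(t,x^h(t))\le Ch$.

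The function $\varphi$ is Lipschitz on bounded intervals, because $\varphi'\le2K\sigma$ by concavity. Let $y$ range over a bounded set. Apply (6.2) to $x_{i+1}$, $v_i$, and a point of $F(t_{i+1})$ within $2\rho(t_{i+1},y)$ of $y$. For $t\in(t_i,t_{i+1})$ this gives

$$\langle\dot x^h(t),x^h(t)-y\rangle\le L\varphi(\|x^h(t)-y\|)+C\big(\rho(t,y)+h\big).\tag{6.3}$$

For two step sizes, the function $U:=\|x^h-x^{h'}\|^2$ therefore satisfies

$$U'\le4L\,\varphi(\sqrt U)+C(h+h'),\qquad U(0)=0.$$

Since

$$\int_0^1\frac{dr}{\varphi(\sqrt r)}=\frac2K\int_0^1\frac{dr}{\sigma(r)}=\infty,$$

Lemma 2.1 shows that $x^h$ converges uniformly to a Lipschitz curve $x$ with $x(t)\in F(t)$.

Let $t<T$ be a point of differentiability of $x$, and let $y\in F(t)$. Integrate (6.3) over $[t,t']$ and let $h\downarrow0$. Then divide by $t'-t$ and let $t'\downarrow t$. We get

$$\langle-\dot x(t),y-x(t)\rangle\le L\varphi(\|y-x(t)\|),$$

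which proves (6.1). For any two solutions $x_1,x_2$, (6.2) shows that $U:=\|x_1-x_2\|^2$ satisfies

$$U'\le2(\|\dot x_1\|+\|\dot x_2\|)\,\varphi(\sqrt U).$$

Uniqueness follows from Lemma 2.1.

To prove (ii), write $X=Y\oplus\mathbb R$ and let $f$ be the function of Theorem 4.2 on $Y$. Put $\Omega:=\operatorname{epi}f$ and $e_0:=(0,1)$. At a boundary point $(y,f(y))$, the normal cone is the ray spanned by $(\nabla f(y),-1)$. Taylor's formula gives (6.2).

Let $(y(t),s(t))$ be a solution, and consider the gap

$$\vartheta(t):=s(t)-t-f(y(t))\ge0.$$

Almost everywhere on $\{\vartheta>0\}$ the point is at rest, so $\dot\vartheta=-1$. Almost everywhere on $\{\vartheta=0\}$ we have $\dot\vartheta=0$. Thus a solution on $[0,\infty)$ reaches the boundary in finite time, and a solution that starts on the boundary stays there.

In the latter case $(\dot y,\dot s)=\mu(t)(-\nabla f(y),1)$ with $\mu\ge0$, and $\dot\vartheta=0$ gives $\mu(1+\|\nabla f(y)\|^2)=1$. Hence

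$$\dot y=-\frac{\nabla f(y)}{1+\|\nabla f(y)\|^2}.$$

After a change of time, $y$ solves $\dot y=-\nabla f(y)$. This contradicts Theorem 4.2(iii). ■

The Fréchet, limiting, and Clarke normal cones to the set in (ii) coincide. Convexifying the normal cone, which yields existence for arbitrary closed sets in finite dimensions, therefore does not restore it here.
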